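\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem}
\setlist{nosep}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\MX}{\mathcal{X}}
\newcommand{\MD}{\mathcal{D}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\ML}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\poly}{poly}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\title{On the Limits of Sublinearly Many Anonymous Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the shuffled model of differential privacy, users who may send arbitrarily many anonymous messages can match the accuracy of a trusted curator (Bitansky et al., 2025). We ask how much of this accuracy remains when each of the $n$ users sends $k\ll n$ messages. Earlier lower bounds either assume that privacy survives when many users drop out, or say nothing once $k$ exceeds the bit length of an input. We prove bounds with neither restriction. For every constant $\eta>0$:
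\begin{itemize}
\item \emph{Every} family of counting queries whose statistical query dimension is at least $2^{\polylog n}$ incurs error $\Omega(n^{1-\eta}/k)$. This includes families with $\polylog n$-bit inputs that a curator answers with error $\tilde O(\sqrt n)$. So private multiplicative weights has no low-communication counterpart in the shuffled model, a possibility raised by Ghazi et al.\ (2019).
\item Selection on $\polylog n$-bit inputs incurs error $\Omega(n^{1-\eta}/k)$ for all $k\le n^{1/2-2\eta}$. A curator has error $\polylog n$.
\end{itemize}
The bounds are unconditional. They allow public coins, messages of any length, and a different randomizer for each user. For $k=n^{o(1)}$ they nearly match the trivial upper bound $n$.
\end{abstract}

\section{Introduction}

Two algorithms account for much of the power of the central model of differential privacy (DP)~\cite{DMNS06}. The exponential mechanism~\cite{MT07} selects a nearly best candidate out of $B$, and private multiplicative weights~\cite{HR10} answers $B$ arbitrary counting queries. In both, the error depends only polylogarithmically on $B$. Both need a curator who sees the raw data, and no such guarantee is possible in the local model~\cite{KLN08}.

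\paragraph{Shuffled Privacy Model.}
The shuffled model~\cite{BEM17,CSU19,EFM19} replaces the curator by an anonymous channel. Each user sends a few messages, and the analyzer sees only their multiset. Ghazi, Golowich, Kumar, Pagh and Velingker~\cite{GGK19} showed that polylogarithmic communication per user gives nearly central accuracy for histograms, range counting, and all sparse families of statistical queries. They asked whether low communication can be retained for \emph{non-sparse} families, with a guarantee like that of private multiplicative weights~\cite[Appendix B]{GGK19}. They also conjectured that selection stays hard for any number of messages.

Some restriction on the protocol is now known to be necessary for any such hardness result. Bitansky, Erabelli, Garg and Ishai~\cite{BEGI25} showed that every central mechanism can be realized in the shuffled model with essentially the same utility. Their protocols garble the whole computation, so the communication grows with the number of users. The question left open is whether protocols that \emph{scale}, with few messages per user, can do the same. We show that they cannot.

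\subsection{Results}

In this summary $\ep=O(1)$, $\delta\le n^{-2}$, and $\eta>0$ is any constant. The degrees of the polylogarithms depend on $\eta$. Errors are in unnormalized counts, so error $n$ is trivial.

\paragraph{Counting Queries.}
The \emph{statistical query (SQ) dimension}~\cite{BFJ94} of a family of predicates is the largest $B$ for which the family has $B$ members whose $\pm1$-valued versions have pairwise correlations at most $1/B$ in absolute value, under some distribution. Parities on $d$ bits have SQ dimension $2^d$.

\begin{theorem}[Informal version of Theorem~\ref{thm:count}]\label{thm:i1}
For every family of counting queries of SQ dimension at least $2^{\polylog n}$, every private protocol with $k\le n^{1-\eta}$ messages per user has error $\Omega(n^{1-\eta}/k)$.
\end{theorem}

For parities on $\polylog n$ bits, private multiplicative weights has error $\tilde O(\sqrt n)$. Matching this takes $n^{1/2-\eta}$ messages per user, although an entire input has only $\polylog n$ bits. In terms of sample complexity we obtain the following.

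\begin{corollary}[Informal version of Corollary~\ref{cor:sq}]\label{cor:i}
Let $c>0$. No private protocol with $\poly(d,1/\tau)$ users and $\poly(d)\cdot\tau^{-1+c}$ messages per user can answer $2^d$ arbitrary non-adaptive statistical queries on $d$-bit inputs with tolerance $\tau$. No such protocol agnostically learns parities with excess error $\tau$.
\end{corollary}

The communication of the sparse SQ protocol of~\cite{GGK19} is logarithmic in $1/\tau$. Corollary~\ref{cor:i} shows that this guarantee does not extend to non-sparse queries, whatever polynomial number of users is allowed. It does not rule out communication that is a larger polynomial in $1/\tau$.

\paragraph{Selection.}
In selection, each user holds a subset of $[B]$. The analyzer outputs an element, and the error is the amount by which its count falls short of the maximum.

\begin{theorem}[Informal version of Theorem~\ref{thm:sel}]
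Selection with $k\le n^{1/2-2\eta}$ messages per user has error $\Omega(n^{1-\eta}/k)$, even if $\log B=\polylog n$ and each user's set is described by $\polylog n$ bits.
\end{theorem}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
& \textbf{Central} & \textbf{Shuffled, unbounded} & \multicolumn{2}{c|}{\textbf{Shuffled, $d\le k\le n^{1/2-2\eta}$}}\\
& \cite{HR10,MT07} & \cite{BEGI25} & previously & this work\\
\hline
Counting queries & $\tilde O(\sqrt n)$ & $\tilde O(\sqrt n)$ & no separation & $\Omega(n^{1-\eta}/k)$\\
Selection & $\tilde O(1)$ & $\tilde O(1)$ & no separation & $\Omega(n^{1-\eta}/k)$\\
\hline
\end{tabular}
\caption{Error for parities on $d=\polylog n$ bits, with no robustness assumption.}
\end{table}

\subsection{Overview of the Lower Bound}

All results follow from one statement (Theorem~\ref{thm:main}). Let $h_1,\dots,h_B$ be nearly orthogonal $\pm1$-valued functions. User $i$ holds a random point $x_i$ and a label $y_i$. The labels are either uniform or have correlation $\alpha$ with $h_j(x_i)$. If $\alpha k\le n^{-\eta}$, then for most $j$ the analyzer cannot tell which.

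\paragraph{Limitations of Previous Approaches.}
A user's messages can be located in the shuffled output with $O(k\log n)$ bits. In~\cite{CGKM21,BHNS20} this is used to bound what those messages reveal about that user's \emph{own} input. Such a bound is vacuous once $k$ exceeds the input length. The hybrid argument of~\cite{CU21} allows any $k$, but it needs privacy to hold after a constant fraction of the users is removed. A general protocol may lose its privacy when one user is removed.

\paragraph{Exposure.}
We bound what a user's messages reveal about \emph{other} users. Given the messages and points of $t$ users, one can rerun the analyzer under every relabeling of them. If correlating the label of another user $i$ with $h_j(x_i)$ affects the outcome, the reruns correlate with the vector $(h_j(x_i))_j$. This reveals $\Omega(\log B)$ bits about $x_i$, and we say that $i$ is exposed. By privacy, $t$ users expose only $O(kt)$ others.

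Planting the correlation changes about $\alpha n$ labels, so it can matter for only about $k\alpha n\ll n$ users. This is not yet a contradiction, since a protocol may use the data of a few users and employ the rest to hide them. We would like to stop planting on the users who do not matter, and repeat.

\paragraph{Envelopes and Separation.}
Two things obstruct the repetition. The users who matter are no longer a random sample, and may come in small groups that expose one another. Also, whether a user matters can depend on the very labels that we are changing.

We track an \emph{envelope}: a set that contains nearly all users who still matter, and that does not depend on which users were sampled for planting. A user who stays exposed when any few other labels are frozen belongs to a much smaller envelope. For the other users, we find a short list of \emph{guards} whose labels decide the issue. An exact polynomial identity then rewrites the planted distribution as a mixture in which no user is planted together with one of its guards. Its cross terms create rare merged users, whose correlations involve products $\prod_u h_j(x_u)$. The point is that this step increases the correlations very little compared with the shrinkage it permits. We can therefore repeat it until almost no planted user remains.

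\subsection{Related Work}

\paragraph{Shuffled Model.}
For single-message selection, an $\Omega(B)$ bound on the number of users appears in~\cite{GGK19}. Chen et al.~\cite{CGKM21} proved $\Omega(B/k)$ for selection on $B$-bit inputs and $\Omega(2^{d/(k+1)})$ for learning parities; see also Beimel et al.~\cite{BHNS20}. Asi et al.~\cite{AFN24} showed that unbiased protocols with optimal error for $d$-dimensional means need $\Omega(\min(n\ep^2,d)/\log n)$ messages. None of these forces $k$ above the input length. Balcer et al.~\cite{BCJM21} and Cheu and Ullman~\cite{CU21} proved lower bounds for protocols that are robust to dropouts, including $\Omega(2^{d/2})$ users for agnostically learning parities. Asi et al.~\cite{AFN26} treat selection through noisy aggregation. The universality theorem of~\cite{BEGI25} uses the additive randomized encodings of~\cite{HIKR23}.

\paragraph{Techniques.}
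Exposure is related to Ne\v{c}iporuk's method, which Ball et al.~\cite{BHI20} applied to garbling schemes. Lemma~\ref{lem:list} combines the message-guessing idea of~\cite{CGKM21,BHNS20} with arguments in the style of max-information bounds~\cite{RRST16} and presampling~\cite{Unr07}. Lemma~\ref{lem:sparse} is a form of Shearer's inequality~\cite{CGFS86}. Lemma~\ref{lem:forget} is in the spirit of sharp-threshold arguments~\cite{Fri99}. Lemma~\ref{lem:dnf} is a weak form of DNF sparsification~\cite{GMR13,LWZ20}. We prove each in the form we need.

\subsection{Organization}

Section~\ref{sec:prelim} gives definitions. Section~\ref{sec:lb} proves the main lower bound, and Section~\ref{sec:app} derives its consequences. Section~\ref{sec:concl} lists open problems. Appendix~\ref{app} proves three auxiliary lemmas.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\log$ for the base-2 logarithm and $[n]=\{1,\dots,n\}$. A \emph{$\rho$-random} subset contains each element independently with probability $\rho$. For $\phi,\psi\in\mathbb R^B$ let $\ip\phi\psi=\frac1B\sum_j\phi(j)\psi(j)$. Input, message and coin spaces are finite.

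\subsection{Differential Privacy}

\begin{defn}[\cite{DMNS06}]
A randomized map $P$ on $n$-tuples is \emph{$(\ep,\delta)$-DP} if $\p[P(X)\in S]\le e^\ep\,\p[P(X')\in S]+\delta$ for every set $S$ and all $X,X'$ that differ in one coordinate.
\end{defn}

\subsection{Shuffled Model}

\begin{defn}
In a \emph{$k$-message protocol}, user $i$ applies a randomizer $R_i$ to its input, the public coins and its private coins. The result is always a multiset of at most $k$ messages. The \emph{view} consists of the public coins and the multiset union of all messages. The analyzer is a randomized function of the view. The protocol is $(\ep,\delta)$-DP if the map from inputs to views is.
\end{defn}

Privacy is required only when all $n$ users follow the protocol.

\section{Lower Bound for Detecting a Weak Correlation}\label{sec:lb}

Call $h_1,\dots,h_B:\MX\to\{\pm1\}$ a \emph{hard family} if $|\MX|\le B^3$ and $|\E_x h_j(x)h_{j'}(x)|\le2/B$ for all $j\ne j'$, where $x$ is uniform. Write $h(x)=(h_j(x))_j$. Expanding the square gives
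\begin{equation}\label{eq:bessel}
\E_x\ip\phi{h(x)}^2\le 3/B\qquad\text{for all }\phi\in[-1,1]^B.
\end{equation}
Let $\MD_0$ be uniform on $\MX\times\{\pm1\}$. For $\alpha>0$, let $\MD_j$ have density $1+\alpha yh_j(x)$ with respect to $\MD_0$.

\begin{theorem}[Main lower bound]\label{thm:main}
For every $\eta\in(0,1)$ there is $C=C(\eta)$ such that the following holds for all sufficiently large $n$. Take a hard family with $\log B\ge\log^Cn$, and an $(\ep,\delta)$-DP $k$-message protocol on $\MX\times\{\pm1\}$ with $\ep\le\log n$. If $\alpha k\le n^{-\eta}$, then for all $[0,1]$-valued functions $f_1,\dots,f_B$ of the view,
\[
\Big|\frac1B\sum_{j=1}^B\big(\E_{\MD_j^n}f_j-\E_{\MD_0^n}f_j\big)\Big|\le n^{-2}+\delta\, n^{1-\eta/3}.
\]
\end{theorem}

We call the left side the \emph{advantage}. Section~\ref{sec:cells} defines the hybrid distributions. Section~\ref{sec:lists} is the only place where privacy and the bound on messages are used. Section~\ref{sec:round} carries out one shrinking step, and Section~\ref{sec:proof} iterates it.

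\subsection{Preliminaries for the Lower Bound}

Asymptotics are as $n\to\infty$, and hidden constants depend only on $\eta$. We assume $C\ge10$ and set
\[
\lambda=\log n,\quad \zeta=\lambda^{-2},\quad \gamma=\lambda^{-4},\quad\beta=\lambda^{-8},\quad
\iota=\frac{\lambda^2}{\log B},\quad \nu=n^{-\eta/4},\quad b=1+\lceil16/\eta\rceil .
\]

\begin{lemma}[Sparse observations]\label{lem:sparse}
Let $Z_1,\dots,Z_m$ be independent, and let $\ME$ be an event of probability at least $n^{-O(1)}$. Let $N\subseteq[m]$ be $\rho$-random with $\rho\le2\zeta$, independent of $(Z,\ME)$. Conditioning on $\ME$ changes the law of $(N,Z_N)$ by $o(1)$ in total variation.
\end{lemma}

\begin{lemma}[Forgetting an event]\label{lem:forget}
Let $T$ be a $\beta$-random subset of a finite set $P$, and let $\ME$ be an event of probability at least $\lambda^{-p}$, where $p=O(1)$. Let $N',D'\subseteq P$ be $\zeta$-random and $\gamma$-random, independent of each other and of $(T,\ME)$. There is a set $J=J(T)\subseteq T$ such that:
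\begin{enumerate}
\item $\E[\,|J|\mid\ME]\le p$;
\item if $\ME$ implies $i\in T$, then $\ME$ implies $i\in J$;
\item the law of $(T\setminus(N'\cup J))\cup D'$ given $\ME$ is within $o(1)$, in total variation, of the unconditional law of $(T\setminus N')\cup D'$.
\end{enumerate}
\end{lemma}

A \emph{term} of width $|J|$ is a condition $y_J=v$ on a string $y$ of signs.

\begin{lemma}[Sparsification]\label{lem:dnf}
Let $r$ be a constant and $0<\xi<1/2$. Every family of terms of width at most $r$ has a subfamily of $O_r(\log^r(1/\xi))$ terms such that a uniform $y$ satisfies a term of the family, but none of the subfamily, with probability at most $\xi$.
\end{lemma}

\subsection{Cells}\label{sec:cells}

Let $\omega$ consist of independent uniform points $x_1,\dots,x_n$, the public coins, and two independent strings of private coins for each user, one for each label. For $y\in\{\pm1\}^n$, let $V(y)$ be the view when user $i$ holds $(x_i,y_i)$ and uses the string for $y_i$. For $K\subseteq[n]$ put $\chi_K(j)=\prod_{u\in K}h_j(x_u)$.

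\begin{defn}[Cell]
A \emph{cell} $\sigma$ has a set $F\subseteq[n]$ of \emph{free} users and a fixed label for every other user. Each $i\in F$ has a \emph{weight} $w_i\in[-1,1]$ and a \emph{block} $K_i\subseteq[n]$ containing $i$. The blocks are pairwise disjoint. The cell is \emph{$W$-bounded} if $|w_i|\le W\nu^{|K_i|-1}$ for all $i\in F$. Given $\omega$, its \emph{value} is
\begin{equation}\label{eq:val}
\val(\sigma)=\frac1B\sum_j\E_y\Big[f_j(V(y))\prod_{i\in F}\big(1+w_iy_i\chi_{K_i}(j)\big)\Big],
\end{equation}
where $y$ is uniform in $\sigma$, that is, uniform among the labelings that extend its fixed labels.
\end{defn}

The \emph{response} of a cell is the following random vector $\phi\in[0,1]^B$. \emph{Flag} each free user $i$ independently with probability $|w_i|$, and give the unflagged free users uniform labels. For each $j$, complete this to a labeling $y^j$ by giving each flagged $i$ the label $\mathrm{sgn}(w_i)\chi_{K_i}(j)$. Set $\phi(j)=f_j(V(y^j))$. The density of $y^j$ is the product in~\eqref{eq:val}, so $\val(\sigma)=\E\ip\phi{\mathbf 1}$.

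We start from the cell in which all users are free, with singleton blocks and weight $\alpha$. Its expected value is $\frac1B\sum_j\E_{\MD_j^n}f_j$. We also draw one uniform $y\in\{\pm1\}^n$, independent of $\omega$. To \emph{fix} a free user $i$ means to remove it from $F$, discard its weight and block, and give it the label $y_i$. Our operations may depend on $\omega$ and on fresh coins, but they read $y_i$ only after $i$ is fixed. Hence at all times:
\begin{equation}\label{eq:unif}
\text{conditioned on $\omega$ and the history, $y$ is uniform in the current cell.}
\end{equation}
We use three operations.

\paragraph{Subsampling.}
Keep a $\rho$-random subset of the free users, divide their weights by $\rho$, and fix the others. By~\eqref{eq:val}, this preserves the expected value. The first operation is always subsampling at rate $1/k$. We call the resulting free set $T_0$.

\paragraph{Pruning.}
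While there is a free user whose weight can be set to zero with a change of at most $n^{-4}$ in the value, fix that user. A cell with no such user is \emph{reduced}. Each user is fixed at most once, so all pruning steps together change the expected value by at most $n^{-3}$.

\paragraph{Separation.}
This operation is provided by the next lemma.

\begin{lemma}[Separating users from their guards]\label{lem:sep}
Let $\sigma$ be $W$-bounded with $W\le n^{-\eta/2}$. Suppose each free user has at most $s$ other free users as \emph{guards}, and each user is a guard of at most $\Delta$ users. Let $s\ge1$ and $0<\theta\le1/(4s)$, with $s,\Delta,1/\theta\le\lambda^{O(1)}$. There is an operation that preserves the expected value and yields an $8sW$-bounded cell in which no free user has a free guard. The expected number of free users whose block has changed is at most $\theta^2|F|$.
\end{lemma}

\begin{proof}
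Go through the users $u$ in order, skipping those no longer free. Let $Q$ be the set of free users guarded by $u$. Write $t_i=w_iy_i\chi_{K_i}(j)$ and $t_A=\prod_{i\in A}t_i$. Let $A$ range over the subsets of $Q\cup\{u\}$ of size at least two, and set
\[
p_1=\frac1{4s},\qquad p_A=\Big(\frac\theta{\Delta+1}\Big)^{|A|},\qquad p_0=1-p_1-\sum_Ap_A .
\]
Then $\sum_Ap_A\le\sum_{a\ge2}\theta^a/a!\le\theta^2$, so $p_0\ge1-1/(2s)$. Comparing coefficients gives
\begin{equation}\label{eq:id}
(1+t_u)\prod_{i\in Q}(1+t_i)=p_0\prod_{i\in Q}\Big(1+\frac{t_i}{p_0}\Big)+p_1\Big(1+\frac{t_u}{p_1}\Big)+\sum_Ap_A\Big(1+\frac{c_At_A}{p_A}\Big),
\end{equation}
where $c_A=1$ if $u\in A$, and $c_A=1-p_0^{1-|A|}$ otherwise. Note that $|c_A|\le2^{|A|}$. We choose one summand at random:
\begin{itemize}
\item With probability $p_0$, fix $u$ and divide the weights in $Q$ by $p_0$.
\item With probability $p_1$, fix all of $Q$ and divide $w_u$ by $p_1$.
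\item With probability $p_A$, \emph{merge} $A$. Fix every user of $Q\cup\{u\}$ except one member $i$ of $A$. Give $i$ the block $K=\bigcup_{a\in A}K_a$ and the weight $(c_A/p_A)\prod_{a\in A}w_a\prod_{a\in A\setminus\{i\}}y_a$.
\end{itemize}
By~\eqref{eq:id} the expected value is preserved. In every case, $u$ and a member of $Q$ do not both stay free. Blocks change only in merges, and the expected number of merges is at most $\theta^2|F|$.

Apart from merges, a user's weight is divided by some $p_0$ at most $s$ times and by $p_1$ at most once. This is a total factor of at most $8s$. Suppose inductively that the cell is $8sW$-bounded just before a merge, and let $g=16s(\Delta+1)/\theta$. Since $g=\lambda^{O(1)}$, we have $g^2W\le\nu$. The merged weight therefore has absolute value at most
\[
(gW)^{|A|}\nu^{|K|-|A|}\le W(g^2W)^{|A|-1}\nu^{|K|-|A|}\le W\nu^{|K|-1}.
\]
So the cell stays $8sW$-bounded throughout.
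\end{proof}

\begin{defn}[Exposure]
A cell with response $\phi$ \emph{exposes} a user $i\in[n]$ if $\E_\phi\ip\phi{\chi_K}^2\ge n^{-13}$ for some $K\ni i$ with $|K|\le b$. A family of cells exposes the users exposed by its members.
\end{defn}

Let $\sigma[N,y]$ be the cell obtained from $\sigma$ by fixing its free users in $N$ according to $y$, and dividing the remaining weights by $1-\zeta$.

\begin{lemma}[Users who survive pruning are exposed]\label{lem:red}
Let $\sigma$ be reduced and $\frac12$-bounded. Then its blocks have size at most $b$, and each free user $i$ has a label $z_i$ with the following property. Let $N$ be $\zeta$-random conditioned on $i\in N$, and independently let $y$ be uniform in $\sigma$ conditioned on $y_i=z_i$. Then $\sigma[N,y]$ exposes $i$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
The value is affine in $w_i$. Its slope is $\E[y_i\ip\phi{\chi_{K_i}}]$, where $\phi$ is the response with $i$ unflagged. As $\sigma$ is reduced, both the slope and $w_i$ exceed $n^{-4}$ in absolute value. Thus $\nu^{|K_i|-1}>n^{-4}$, which gives $|K_i|\le b$. Also, for some label $z_i$ of $i$, the event
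\[
\mathcal A=\{|\ip\phi{\chi_{K_i}}|\ge n^{-4}/2\}
\]
has probability at least $n^{-4}/2$. It is determined by the independent pairs (flag of $u$, $y_u$) for $u\in F\setminus\{i\}$.

Generate $N\cap(F\setminus\{i\})$ as follows. Take a $2\zeta$-random set, and keep each of its unflagged members $u$ with probability $1/(2-2|w_u|)$. The result is $\zeta$-random and independent of $y$. Given $(N,y_N)$, the free users outside $N$ are flagged independently with probabilities $|w_u|/(1-\zeta)$. So the conditional law of $\phi$ is that of the response of $\sigma[N,y]$.

By Lemma~\ref{lem:sparse} and data processing, conditioning on $\mathcal A$ changes the law of $(N,y_N)$ by $o(1)$. Hence $\p[\mathcal A\mid N,y_N]\ge\p[\mathcal A]/2$ with probability $1-o(1)$. In that case $\E_\phi\ip\phi{\chi_{K_i}}^2\ge n^{-12}/16\ge n^{-13}$.
\end{proof}

\subsection{Few Users Can Be Exposed}\label{sec:lists}

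The \emph{support} $\supp(\pi)$ of a cell $\pi$ consists of the users in its blocks, together with its fixed users whose labels differ from $y$.

\begin{lemma}[Lists of exposed users]\label{lem:list}
There are a number $\Upsilon$ and sets $\ML(Z)$ for $Z\subseteq[n]$, all determined by $(\omega,y,T_0)$, such that:
\begin{enumerate}
\item $\E\Upsilon=O(\delta n+n^{-9})$ and $|\ML(Z)|\le O(\lambda)|Z|+\Upsilon$;
\item every cell $\pi$ exposes at most $O(\lambda)\,|\supp(\pi)\setminus Z|+4\iota\,|\supp(\pi)|$ users of $T_0\setminus\ML(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: privacy.}
Let $\Sigma$ consist of $y$, the view $V(y)$, and the unused private coins, which belong to the labels $-y_i$. Call user $i$ \emph{bad} if the actual value of $x_i$ has probability more than $2e^\ep/|\MX|$ given $(\Sigma,x_{<i})$. Let $q$ be the probability that $i$ is bad. An independent uniform point would pass the same test with probability at most $q/(2e^\ep)$. By privacy, $q\le e^\ep\cdot q/(2e^\ep)+\delta$. So the set $E$ of bad users has $\E|E|\le2\delta n$. By the chain rule, for every $S\subseteq[n]$ and $v\in\MX^S$,
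\begin{equation}\label{eq:dense}
\p[\,x_S=v,\ S\cap E=\emptyset\mid\Sigma\,]\le(2e^\ep/|\MX|)^{|S|}.
\end{equation}

\emph{Step 2: counting.}
For a family $\Pi$ of cells let $I(\Pi)=\sum_{\pi\in\Pi}|\supp(\pi)|$. We claim that, with probability at least $1-n^{-10}$, the following holds for every $Z$ and every $\Pi$ whose supports lie in $Z$:
\begin{equation}\label{eq:count}
\Pi\text{ exposes at most }2k|Z|+\iota I(\Pi)+O(|E|)\text{ users.}
\end{equation}
Fix $\Sigma$. A \emph{witness} consists of:
\begin{itemize}
\item a set $Z$, and for each user in $Z$ a guess of its messages among those in $V(y)$;
\item a set $E'$ and a guess of $x_{E'}$;
\item at most $t$ cells with supports in $Z$, with weights that are multiples of $n^{-15}$, and with total support size $I$;
\item $t\ge1$ pairs $(i_a,K^a)$, each assigned to one of these cells, with $i_a\in K^a$, $|K^a|\le b$ and $i_a\notin Z\cup E'\cup K^1\cup\dots\cup K^{a-1}$.
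\end{itemize}
It is \emph{correct} if $E'=E$, all guesses are right, and each pair satisfies $\E_\phi\ip\phi{\chi_{K^a}}^2\ge n^{-13}/2$ for its cell. There are at most $(en)^k$ guesses for a user's messages. So the number of witnesses with given $|Z|,|E'|,I,t$ is at most
\[
2^{O(\lambda(k|Z|+I+t))}B^{4|E'|}.
\]

If the guesses are right, then $\Sigma$, the witness and $x_Z$ determine $V(y')$ for every $y'$ that agrees with $y$ outside $Z$. Indeed, for each user whose label changes we delete the guessed messages and rerun its randomizer with the unused coins. They therefore determine the law of each cell's response. Hence correctness forces $x_S$, where $S=(Z\cup\bigcup_aK^a)\setminus E'$, into a set determined by $\Sigma$ and the witness.

This set has uniform measure at most $B^{-t/2}$. To see this, reveal $x_Z$ first, and then the sets $K^a$ in order, with $i_a$ last in $K^a$. By~\eqref{eq:bessel} and Markov's inequality, each inequality holds with conditional probability at most $6n^{13}/B\le B^{-1/2}$. By~\eqref{eq:dense} and $\ep\le\lambda$, the witness is correct with probability at most $2^{O(\lambda(|Z|+t))}B^{-t/2}$.

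Suppose $t\ge16|E'|+C_1\lambda(k|Z|+I)/\log B$, where $C_1$ is a large constant. Then the expected number of correct witnesses with these parameters is at most $B^{-t/8}$. There are $n^{O(1)}$ choices of parameters. So with probability at least $1-n^{-10}$, no such witness is correct.

Given $\Pi$, greedily choose exposed users $i_a$, with their sets $K^a$, outside $Z$, $E$ and the sets already chosen. If $t$ are chosen, then $\Pi$ exposes at most $|Z|+|E|+bt$ users. Rounding the weights changes the law of a response by at most $n^{-14}$. So if $t\ge1$, these pairs form a correct witness, and the bound on $t$ gives~\eqref{eq:count}.

\emph{Step 3: maximal families.}
We use the following observation twice. Give cells nonnegative costs $c$ that depend only on their supports, and add costs over families. Suppose every family $\Pi$ from some class of cells exposes at most $a+c(\Pi)$ users of a set $X$. Choose a family that maximizes the number of exposed users of $X$ minus twice its cost, and let $L$ be this set of users. Comparison with the empty family gives $|L|\le2a$. By maximality, any family $\Pi'$ from the class exposes at most $2c(\Pi')$ users of $X\setminus L$.

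Assume~\eqref{eq:count}. First apply the observation to the cells with support in $Z$, with $X=[n]$ and cost $\iota|\supp(\pi)|$. We get sets $L(Z)$ of size at most $4k|Z|+O(|E|)$. The set $T_0$ is $\frac1k$-random and independent of them. A binomial variable with mean $\mu$ reaches $a\ge6\mu$ with probability at most $2^{-a}$. By a union bound over nonempty $Z$, with probability at least $1-n^{-10}$,
\[
|L(Z)\cap T_0|\le C_2\lambda|Z|+O(|E|)\qquad\text{for all }Z,
\]
where $C_2$ is a constant. For $Z=\emptyset$ this holds trivially. Consequently any family $\Pi$ exposes at most
\[
C_2\lambda\,\Big|\bigcup_{\pi\in\Pi}\supp(\pi)\Big|+2\iota I(\Pi)+O(|E|)
\]
users of $T_0$. Now apply the observation to all cells, with $X=T_0$, $a=C_2\lambda|Z|+O(|E|)$, and cost $C_2\lambda|\supp(\pi)\setminus Z|+2\iota|\supp(\pi)|$. This gives $\ML(Z)$, with $\Upsilon=O(|E|)$. On the two failure events, take $\ML(Z)=[n]$ and $\Upsilon=n$.
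\end{proof}

\subsection{Shrinking the Envelope}\label{sec:round}

We group the operations into \emph{epochs}. An epoch starts at a cell whose blocks have size at most $b$. Let $P$ be its free set, let $m=|P|$, and let $K_i^0$ be its blocks. The epoch begins by subsampling at rate $\beta$, which leaves a free set $T\subseteq P$. Throughout this subsection we condition on $\omega$ and on the history before the epoch. Thus $y_P$ is uniform, and $T$ is $\beta$-random and independent of $y$.

\begin{defn}[Envelope]
An \emph{envelope} is a map $y\mapsto U(y)\subseteq P$ that is determined by $\omega$ and the history before the epoch. A free user $i$ of the current cell $\sigma$ is \emph{exceptional} if $i\notin U(y)$ or $K_i\ne K_i^0$. Let $e(\sigma,U)$ be the expected number of exceptional users, over $y$ and all choices made in the epoch.
\end{defn}

\begin{lemma}[One round]\label{lem:round}
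Let $p\ge1$ be a constant integer and let $U$ be an envelope. Suppose the current cell $\sigma$ is $W$-bounded with $W\le n^{-\eta/2}$, and has blocks of size at most $b$. Then one separation followed by pruning yields a reduced $\lambda^{o(1)}W$-bounded cell $\sigma'$, and there is an envelope $U'$ with
\begin{align}
\E|U'(y)|&\le\lambda^{-2}\,\E|U(y)|+20\,\E\Upsilon,\label{eq:env}\\
e(\sigma',U')&\le10\lambda^{-p}m+\lambda^{404p}\big(e(\sigma,U)+\iota m\big).\label{eq:exc}
\end{align}
\end{lemma}

\begin{proof}
Set
\[
\xi=\lambda^{-p},\qquad r=100p,\qquad \Lambda=\lambda\zeta^{-r}/\xi\le\lambda^{202p},\qquad\theta=\Lambda^{-3}.
\]
Write $F$ and $K_i$ for the free set and blocks of $\sigma$, and $e=e(\sigma,U)$.

\paragraph{The new envelope.}
Let $N',D'\subseteq P$ be fresh $\zeta$-random and $\gamma$-random sets, and let $D=(T\setminus N')\cup D'$. The set $D$ is independent of $y$, and contains each user with probability at most $2\gamma$. Define
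\[
Z(D,y)=\bigcup_{i\in D\cap U(y)}K_i^0,\qquad
U^*(y)=\big\{i\in P:\ \p_D[\,i\in\ML(Z(D,y))\,]\ge\tfrac1{10}\big\}.
\]
Let $U'(y)$ consist of the users $i$ that lie in $U^*(y)$ or in $U^*(y^{\oplus i})$, where $y^{\oplus i}$ is $y$ with label $i$ flipped. Since $y_P$ is uniform, Lemma~\ref{lem:list} gives
\[
\E|U'|\le2\,\E|U^*|\le20\,\E|\ML(Z(D,y))|\le O(\lambda\gamma)\,\E|U|+20\,\E\Upsilon .
\]
This proves~\eqref{eq:env}.

\paragraph{The guards.}
Given $\sigma$, a set $N\subseteq F$ and labels $y_N$, call a cell \emph{admissible} if:
\begin{itemize}
\item it fixes the users outside $F$ as $\sigma$ does, and fixes the users in $N$ according to $y_N$;
\item all but at most $b\theta m$ of the users in its blocks lie in $\bigcup_{i\in F\setminus N}K_i$.
\end{itemize}
Choose admissible cells greedily, as long as one exposes more than $m/\Lambda$ new users of $F$. Let $M(N,y_N)\subseteq F$ be the set of users they expose. At most $\Lambda$ cells are chosen, and every admissible cell exposes at most $m/\Lambda$ users of $F\setminus M(N,y_N)$.

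For $i\in J\subseteq F$ with $|J|\le r$, let
\[
\psi_i(J,y)=\p_N[\,i\in M(N,y_N)\mid J\subseteq N\,],\qquad N\subseteq F\text{ $\zeta$-random}.
\]
Call the term $y_J=v$ \emph{dead for $i$} if $\E[\psi_i(J,y)\mid\sigma,\ y_J=v]\le1/2$.

Go through the users $i\in F$ in order. Apply Lemma~\ref{lem:dnf} with error $\xi$ to the terms that are dead for $i$ and contain no currently heavy user. Call the resulting terms \emph{selected for $i$}, and make their members other than $i$ the guards of $i$. The numbers of selected terms and of guards are both at most some integer $s=(\log\lambda)^{O(1)}$. A user becomes \emph{heavy} once it has been made a guard $\Delta=\lceil s/\theta\rceil$ times. The final set $H$ of heavy users has $|H|\le\theta m$.

None of these choices reads a free label. Apply Lemma~\ref{lem:sep} and then prune. This gives $\sigma'$, with free set $F'$ and with labels $z_i$ from Lemma~\ref{lem:red}.

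\paragraph{Counting the exceptions.}
The expected number of $i\in F'$ whose block differs from $K_i^0$ is at most $e+\theta^2m$. Membership of $i$ in $U'(y)$ does not depend on $y_i$. So by~\eqref{eq:unif},
\begin{equation}\label{eq:split}
e(\sigma',U')\le e+\theta^2m+2\sum_{i\in P}\p\big[\,i\in F',\ y_i=z_i,\ i\notin U^*(y)\,\big].
\end{equation}
If the event in the sum occurs, then so does one of the following. Here $J$ ranges over the sets with $i\in J\subseteq F\setminus H$ and $|J|\le r$.
\begin{enumerate}[label=(\alph*)]
\item $i\in H$.
\item For some $J$ we have $\psi_i(J,y)<1/3$, but the term that $y$ satisfies on $J$ is not dead for $i$.
\item For some $J$ the term that $y$ satisfies on $J$ is dead for $i$, but $y$ satisfies no term selected for $i$.
\item $i\in F'$, $y_i=z_i$, and $y$ satisfies a term selected for $i$.
\item $i\in F\setminus H$, $i\notin U^*(y)$, and $\psi_i(J,y)\ge1/3$ for every $J$.
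\end{enumerate}
We bound the probability of each, summed over $i$. Case (a) contributes at most $\theta m$, and case (c) at most $\xi m$.

\emph{Case (b).}
Fix $\sigma$ and a term $y_J=v$ that is not dead for $i$. Given $y_J=v$, the event $\psi_i(J,y)<1/3$ has probability at most $n^{-r-1}$. Otherwise, conditioning on it would lower the probability that $i\in M(N,y_N)$ by more than $1/6$, contrary to Lemma~\ref{lem:sparse} applied to the labels of $F\setminus J$. By a union bound over $J$, case (b) contributes at most $m/n$.

\emph{Case (d).}
Fix $\sigma$, a user $i$, and a term $y_J=v$ selected for $i$. Let
\[
\mathcal S=\{i\in F',\ y_i=z_i,\ y_J=v\},
\]
and suppose $\p[\mathcal S]\ge1/n$. Draw an independent $\zeta$-random $N\subseteq F$. Condition on $\mathcal S$ and on $J\subseteq N$.

The term is dead, so Lemma~\ref{lem:sparse} gives $i\notin M(N,y_N)$ with probability at least $1/2-o(1)$. Separation ensures that $J\cap F'=\{i\}$. So, given $\sigma'$, our conditioning affects neither $N$ nor $y$ on $F'\setminus\{i\}$. By Lemma~\ref{lem:red}, $\sigma'[N,y]$ exposes $i$ with probability $1-o(1)$. Removing the conditioning,
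\[
\p\big[\,\sigma'[N,y]\text{ exposes $i$, and }i\notin M(N,y_N)\,\big]\ge\zeta^r\,\p[\mathcal S]/3 .
\]
The cell $\sigma'[N,y]$ is admissible unless separation changed more than $\theta m$ blocks, which has probability at most $\theta$. So the left side, summed over $i\in F$, is at most $m/\Lambda+\theta m$. Each user has at most $s$ selected terms. Hence case (d) contributes at most
\[
sm/n+3s\zeta^{-r}(1/\Lambda+\theta)\,m\le\xi m .
\]

\emph{Case (e).}
Call this event $\ME_i$. Take $N',D',D$ as in the definition of $U^*$, and write $Z=Z(D,y)$. Let $N$ agree with $N'$ on $F\setminus H$, and be an independent $\zeta$-random set on $H$. Then $N$ is a $\zeta$-random subset of $F$, and $F\setminus N\subseteq D\cup H$.

If $i\in F\setminus N$ is neither heavy nor exceptional, its block lies in $Z$. So the support of an admissible cell has at most $b\cdot(\text{number of exceptional users}+2\theta m)$ users outside $Z$. It has at most $2bm$ users in all. Lemma~\ref{lem:list}, applied to the at most $\Lambda$ cells that define $M=M(N,y_N)$, gives
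\begin{equation}\label{eq:up}
\E\,|M\setminus\ML(Z)|\le O(\lambda\Lambda)\,(e+\theta m+\iota m).
\end{equation}

Now condition on a value of $y$ for which $\p[\ME_i\mid y]\ge\xi$. In particular $i\notin U^*(y)$. The set $T$ is still $\beta$-random, so Lemma~\ref{lem:forget} applies to $\ME_i$ and gives a set $J=J(T)$. Given $\ME_i$, it contains $i$, and $|J|\le r$ with probability at least $0.99$. Consider the experiment in which we condition on $\ME_i$ and replace $N'$ by $N'\cup J$.
\begin{itemize}
\item If $|J|\le r$, then $i\in M$ with probability $\psi_i((J\cap F)\setminus H,y)\ge1/3$.
\item The law of $D$ is within $o(1)$ of its unconditional law. So $i\in\ML(Z)$ with probability at most $1/10+o(1)$.
\end{itemize}
Thus $|J|\le r$ and $i\in M\setminus\ML(Z)$ with probability at least $1/5$. Replacing $N'$ by $N'\cup J$ amounts to conditioning $N'$ to contain $J$. This has probability at least $\zeta^r$ when $|J|\le r$. So in the original experiment,
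\[
\p[\,i\in M\setminus\ML(Z)\mid y\,]\ge\zeta^r\,\p[\ME_i\mid y]/5 .
\]
Sum over $i$, average over $y$, and use~\eqref{eq:up} with $\lambda\zeta^{-r}=\xi\Lambda$. Case (e) contributes at most
\[
\xi m+O(\xi\Lambda^2)(e+\theta m+\iota m)\le2\xi m+\tfrac14\Lambda^2(e+\iota m).
\]

Substituting the five bounds into~\eqref{eq:split} gives $e(\sigma',U')\le10\xi m+\Lambda^2(e+\iota m)$, which implies~\eqref{eq:exc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $\Gamma=\lceil100/\eta\rceil$. Let $p_t=2\Gamma\cdot500^{\Gamma-t}$ for $0\le t\le\Gamma$, and take $C=p_0+2$. Then $\iota\le\lambda^{-p_0}$.

In each epoch, after subsampling, we apply Lemma~\ref{lem:round} with $p=p_1,\dots,p_\Gamma$ in turn. We start from the envelope $U\equiv P$, which has no exceptions. By induction, the expected number of exceptions after round $t$ is at most
\[
10\lambda^{-p_t}m+\lambda^{404p_t}\cdot12\lambda^{-500p_t}m\le11\lambda^{-p_t}m .
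\]
The last envelope has expected size at most $\lambda^{-2\Gamma}m+40\,\E\Upsilon$. Every free user is in the envelope or is exceptional. Removing the conditioning, an epoch takes the expected number of free users from $\mu$ to at most
\begin{equation}\label{eq:epoch}
\lambda^{-\Gamma}\mu+O(\delta n+n^{-9}).
\end{equation}
It multiplies the bound $W$ by $\lambda^{8+o(1)}\le\lambda^9$. It ends at a reduced cell, whose blocks have size at most $b$ by Lemma~\ref{lem:red}.

After the initial subsampling at rate $1/k$, the cell is $n^{-\eta}$-bounded. We run $\lceil4\lambda/(\Gamma\log\lambda)\rceil$ epochs. At all times
\[
W\le n^{-\eta}\cdot\lambda^9n^{36/\Gamma}\le n^{-\eta/2},
\]
so every application of Lemma~\ref{lem:round} is valid. By~\eqref{eq:epoch}, the final cell has $\E|F|=O(n^{-3}+\delta n)$.

The expected value of the final cell is within $n^{-3}$ of $\frac1B\sum_j\E_{\MD_j^n}f_j$, since only pruning changes it. Setting all its weights to zero changes its value by at most the probability that some user is flagged, which is at most $n^{-\eta/2}|F|$. With zero weights, its expected value is $\frac1B\sum_j\E_{\MD_0^n}f_j$, by~\eqref{eq:unif}. The advantage is therefore at most
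\[
n^{-3}+n^{-\eta/2}\cdot O(n^{-3}+\delta n)\le n^{-2}+\delta\,n^{1-\eta/3}. \tag*{\qed}
\]

\section{Counting Queries, Selection, and Learning}\label{sec:app}

In the next two theorems $\eta\in(0,1)$ is fixed, $C=C(\eta)$, $n$ is sufficiently large, and $\ep\le\log n$.

\begin{theorem}[Counting queries]\label{thm:count}
Let $\mathcal Q$ be a family of predicates with SQ dimension at least $2^{\log^Cn}$. Let $k\le n^{1-\eta}$ and $\delta\le n^{-2}$. For every $(\ep,\delta)$-DP $k$-message protocol that estimates the counts $\sum_iq(x_i)$, $q\in\mathcal Q$, there are a dataset and a query on which the expected absolute error is at least $n^{1-\eta}/(20k)$.
\end{theorem}

\begin{proof}
Let $q_1,\dots,q_B$ and a distribution witness the SQ dimension, and put $h_j=2q_j-1$. By Hoeffding's inequality and a union bound, some multiset $\MX$ of $B^3$ samples changes each correlation by at most $1/B$. On $\MX$ the $h_j$ form a hard family.

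Let a user holding $(x,y)$ run the given protocol on $x$ if $y=1$, and on a fresh uniform point of $\MX$ otherwise. This is an $(\ep,\delta)$-DP $k$-message protocol. Take $\alpha=n^{-\eta}/k\ge1/n$. Under $\MD_j$ the submitted point has density $1+\frac\alpha2(h_j-\E h_j)$. So the mean of $q_j$ exceeds its mean under $\MD_0$ by $\frac\alpha4(1-(\E h_j)^2)$. By~\eqref{eq:bessel} with $\phi(j)=\E h_j$ and Jensen's inequality, the average of $(\E h_j)^2$ is at most $\sqrt{3/B}$. The average increase is thus at least $\alpha/5$.

Let $f_j$ be the estimate for $q_j$, divided by $n$, clipped to $[0,1]$, and averaged over the analyzer's coins. If the expected error is always at most $a$, the advantage is at least $\alpha/5-2a/n$. By Theorem~\ref{thm:main} it is at most $n^{-2}+n^{-1-\eta/3}\le\alpha/10$. Hence $a\ge\alpha n/20$.
\end{proof}

For the remaining results, $h_1,\dots,h_B$ are the $B=2^d$ parities on $\{0,1\}^d$. They form a hard family.

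\begin{theorem}[Selection]\label{thm:sel}
Let $d=\lceil\log^Cn\rceil$, $k\le n^{1/2-2\eta}$ and $\delta\le1/n$. No $(\ep,\delta)$-DP $k$-message protocol solves selection with error at most $n^{1-\eta}/(4k)$ and success probability $1/10$. This holds even if every user's set has the form $\{j:h_j(x)=y\}$ with $(x,y)\in\{0,1\}^d\times\{\pm1\}$.
\end{theorem}

\begin{proof}
Take $\alpha=n^{-\eta}/k\ge n^{-1/2+\eta}$. Under $\MD_j^n$, element $j$ has expected count $(1+\alpha)n/2$, and every other element has expected count $n/2$. By Hoeffding's inequality, with probability $1-o(1)$ all counts are within $\sqrt{nd}=o(\alpha n)$ of their means. Then $j$ is the only answer with error at most $\alpha n/4$. Let $f_j$ be the probability that the analyzer outputs $j$ on the given view. Since $\sum_jf_j\le1$, the advantage is at least $1/10-o(1)$. This contradicts Theorem~\ref{thm:main}.
\end{proof}

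\begin{corollary}[Statistical queries and learning]\label{cor:sq}
Fix $A\ge1$ and $c\in(0,1)$. There are arbitrarily large $d$ and $1/\tau$ for which the following holds. No $(1,1/n)$-DP protocol with $n=\lceil(d/\tau)^A\rceil$ users and $k\le d^A\tau^{-1+c}$ messages performs either task below with probability $2/3$, given i.i.d.\ inputs from an arbitrary distribution on $\{0,1\}^d\times\{\pm1\}$.
\begin{enumerate}
\item Estimate $\p[y=h_j(x)]$ within $\tau$ for all $j$.
\item Output a function $g:\{0,1\}^d\to\{\pm1\}$ with $\p[y\ne g(x)]\le\min_j\p[y\ne h_j(x)]+\tau$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\eta=c/(2A+2)$, $d=\lceil\log^{C(\eta)+1}(1/\tau)\rceil$ and $\alpha=8\tau$. For small $\tau$ we have $n\le\tau^{-A-1}$, $d\ge\log^{C(\eta)}n$ and $\alpha k\le\tau^{c/2}\le n^{-\eta}$. By Theorem~\ref{thm:main} the advantage is $o(1)$.

In the first task, query $j$ has value $1/2$ under $\MD_0$ and $1/2+4\tau$ under $\MD_j$. Testing whether its estimate exceeds $1/2+2\tau$ would give advantage at least $1/3$.

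In the second task, a correct output under $\MD_j$ has $\E_x[g(x)h_j(x)]\ge3/4$. By Parseval's identity, any $g$ satisfies this for at most one $j$. Testing this condition would give advantage at least $2/3-1/B$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:concl}

A few anonymous messages give nearly central accuracy for sparse counting problems, and arbitrarily many give it for every problem. We have shown that $n^{o(1)}$ messages give error $n^{1-o(1)}$ for every family of queries of sufficiently large SQ dimension, even when the inputs are very short.

We do not know whether the trade-off $n^{1-o(1)}/k$ is attained when $k$ is polynomial in $n$. Our exponent is $C(\eta)=2^{O(1/\eta)}$, and it would be interesting to decide whether a large polynomial SQ dimension already suffices. Finally, our argument needs planted distributions that differ only in a label. Removing this restriction might give lower bounds for marginals and halfspaces.

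\appendix
\section{Proofs of Auxiliary Lemmas from Section~\ref{sec:lb}}\label{app}

Relative entropies are in nats. We use the fact that the law of a random variable given $\ME$ has relative entropy at most $\ln(1/\p[\ME])$ with respect to its unconditional law.

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $\kappa_i$ be the relative entropy of $Z_i$ given $(\ME,Z_{<i})$ with respect to $Z_i$, averaged over $Z_{<i}$ given $\ME$. By the chain rule, $\sum_i\kappa_i\le\ln(1/\p[\ME])=O(\lambda)$. For fixed $N$, the chain rule and convexity bound the relative entropy of $Z_N$ given $\ME$ by $\sum_{i\in N}\kappa_i$. Its mean over $N$ is $O(\zeta\lambda)=o(1)$. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forget}]
Order $P$, and let $T_{<i}$ be the part of $T$ before $i$. Let $q_i=\p[i\in T\mid\ME,T_{<i}]$ and $J=\{i\in T:q_i>\lambda^2\beta\}$. Item 2 holds because $q_i=1$ in that case. Writing $\kl$ for binary relative entropy, the chain rule gives
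\[
\sum_i\E[\kl(q_i\|\beta)\mid\ME]\le p\ln\lambda .
\]
For $q>\lambda^2\beta$ we have $\kl(q\|\beta)\ge q\ln(q/\beta)-q\ge q\ln\lambda$. This proves item 1.

Let $q_i'=q_i$ if $q_i\le\lambda^2\beta$, and $q_i'=0$ otherwise. We claim that $(q_i'-\beta)^2\le2\lambda^2\beta\,\kl(q_i\|\beta)$. In the first case this follows from $\kl(q\|\beta)\ge(q-\beta)^2/(2\max(q,\beta))$. In the second it follows from $\kl(q_i\|\beta)\ge\beta$.

Let $g(q)=\gamma+(1-\gamma)(1-\zeta)q$. Given $\ME$, $T_{<i}$ and the earlier parts of $N'$ and $D'$, the element $i$ belongs to $(T\setminus(N'\cup J))\cup D'$ with probability $g(q_i')$. The set $(T\setminus N')\cup D'$ is $g(\beta)$-random. Use the chain rule, convexity, and $\kl(u\|v)\le(u-v)^2/(v(1-v))$. The relative entropy between the two laws is then at most
\[
\frac2\gamma\sum_i\E[(q_i'-\beta)^2\mid\ME]\le\frac{4\lambda^2\beta}\gamma\cdot p\ln\lambda=o(1).
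\]
Pinsker's inequality gives item 3.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dnf}]
We use induction on $r$. The claim is trivial if the family is empty or contains the empty term, which covers $r=0$. Otherwise let $t=\lceil2^r\ln(1/\xi)\rceil$. If there are $t$ terms on disjoint sets of variables, take them. They all fail with probability at most $(1-2^{-r})^t\le\xi$. If there are not, a maximal disjoint collection gives at most $rt$ variables that meet every term. For each of the at most $2rt$ literals on these variables, apply induction with error $\xi/(2rt)$ to the terms containing that literal, with the literal deleted. Take the union of the resulting subfamilies.
\end{proof}

\end{document}
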